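# Denoising via Compression in White-Box Transformers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box transformers derive their attention layers from a gradient step on a coding rate. Pai et al. (2024) proved that this step denoises tokens lying near a union of orthogonal subspaces. Their argument expands one matrix inverse per head in a Neumann series and uses eight auxiliary results. We give a short proof of the full theorem. The gradient of all heads together is one block-diagonal resolvent applied to the tokens, and two exact identities evaluate it on the in-subspace and out-of-subspace parts of the data. The argument also sharpens the error to $O(\eta(\sigma+\sqrt{N/d}))$, independently of the number of heads. Here $\eta$ is the step size, $\sigma$ the noise level, $N$ the number of tokens, and $d$ their dimension.

## 1 Introduction

High-dimensional data often concentrate near low-dimensional structures, and a representation learner can approach these structures by compressing the data or by denoising them. This paper concerns a theorem that connects the two operations. Related results, and the sources of our tools, are discussed in Appendix A.

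**Compression in white-box models.** The CRATE architecture (Yu et al., 2023) obtains attention by approximating a gradient step on a coding rate $R^c$, which measures how well a family of subspaces compresses the tokens. Pai et al. (2024) showed that, under a noisy Gaussian mixture model, the exact step shrinks the signal and applies an approximate projection to the noise. This is the theoretical basis of their masked autoencoder. The result also appears in Yu et al. (2024, Theorem 6).

**The existing proof.** Pai et al. treat each head separately. They expand the inverse of its regularized $N\times N$ Gram matrix, retain the first-order terms, estimate these block by block, and assemble the surviving terms into a projection. We know of no shorter proof in the literature.

**Our contributions.** We replace this expansion by *two exact identities*, applied to all heads at once. The projection needs no assembly, because it comes directly from the resolvent of the noiseless covariance. The complete proof consists of one deterministic lemma and one concentration estimate. Its only nonelementary input is the textbook bound on the singular values of a Gaussian matrix. It uses weaker hypotheses than the original and gives a smaller error.

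## 2 Approach

### 2.1 Setup and Notation

Tokens are the columns of $Z\in\mathbb R^{d\times N}$. The $K$ heads have bases $U_1,\dots,U_K\in\mathbb R^{d\times p}$, and $U=[U_1,\dots,U_K]$. We write $\|\cdot\|$ for the operator norm, and $O(a)$ for a matrix whose norm is at most a universal constant times $a$. For any matrix $W$ and any $\lambda>0$, the equality $(\lambda I+WW^\top)W=W(\lambda I+W^\top W)$ gives the *push-through identity*

$$W(\lambda I+W^\top W)^{-1}=(\lambda I+WW^\top)^{-1}W.\tag{1}$$

### 2.2 Objective and Optimization

For a quantization error $\varepsilon>0$, set $\beta=p/(N\varepsilon^2)$ and $\lambda=\beta^{-1}$. With $W_k=U_k^\top Z$, the coding rate and its gradient are

$$R^c(Z)=\frac12\sum_{k=1}^K\log\det(I+\beta W_k^\top W_k),\qquad \nabla R^c(Z)=\sum_{k=1}^K U_kW_k(\lambda I+W_k^\top W_k)^{-1}.\tag{2}$$

A compression step of size $\eta>0$ produces $Z^+=Z-\eta\nabla R^c(Z)$.

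### 2.3 Compression and Denoising through One Resolvent

**Theorem 1** (Informal version of Theorem 2 in Appendix B). *Suppose the tokens are noisy Gaussian samples from $K$ orthogonal subspaces, with $d\ge2N$ and $\sigma\le\min\{1,\lambda\}$. Up to an error $O(\eta(\sigma+\sqrt{N/d}))$, a compression step rescales the signal and subtracts a multiple of an approximate projection of the out-of-subspace noise.*

To see the mechanism, use $U$ as the coordinate system and sort the tokens by subspace. The clean tokens then form a block-diagonal matrix $X$. Write $Z=B+G$, where $B$ holds the diagonal blocks and $G$ holds the others. By (1), the gradient equals $SZ$ for a single block-diagonal resolvent $S$.

One identity shows that $SB\approx X/(1+\lambda)$. A second shows that $SG\approx(\lambda I+XX^\top)^{-1}G$. These are the two terms in the theorem.

## 3 Comparison with the Original Proof

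| | Pai et al. (2024) | This paper |
|---|---|---|
| Form of the gradient | one $N\times N$ inverse per head | one block-diagonal $d\times d$ inverse |
| Perturbation analysis | Neumann series, then blockwise estimates | identities (9) and (10) |
| Auxiliary results | two lemmas, six propositions | one lemma, one proposition |
| Error bound | (6), at least linear in $K$ | (5), independent of $K$ |

The saving comes from the choice of Gram matrix. In $W_k^\top W_k$, the signal of subspace $k$ is coupled to the noise of every other group of tokens. This coupling contributes to the main term, so an expansion must track it. In $W_kW_k^\top$, different tokens contribute additively, and the out-of-subspace noise enters only at second order.

## 4 Conclusion

The link between compression and denoising follows from two resolvent identities and two Gaussian norm estimates. The deterministic part requires only well-conditioned signal blocks and small noise, so it also applies to correlated tokens with these properties. Like the original theorem, our result concerns the exact gradient of $R^c$ and does not address its softmax approximation.

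## A Other Related Work

**Denoising guarantees.** The signal model, its block form, and the main term below are due to Pai et al. (2024). We also follow them in separating a high-probability event from a deterministic estimate, but we invoke none of their lemmas. Wang et al. (2025) prove a layerwise denoising rate for thresholded softmax attention, which is a different operator from (2).

**Covariance forms of the coding rate.** The push-through identity and the formula for a difference of inverses are classical; see Henderson and Searle (1981). Expressing coding-rate gradients through feature covariances is also established. Chan et al. (2022) use this form to construct ReduNet, and Wu et al. (2025) and Zhou and Yang (2026) use diagonal and block-diagonal versions to construct efficient attention. Our contribution is the perturbation argument of Lemma 3.

## B Companion to Section 2.3

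**Signal model.** Draw labels $s_1,\dots,s_N$ uniformly from $[K]$, coefficients $\alpha_i\sim\mathcal N(0,I_p/p)$, and noise $\delta_i\sim\mathcal N(0,\sigma^2I_d/d)$, all independently. The tokens are $z_i=U_{s_i}\alpha_i+\delta_i$. Let $N_k$ count the labels equal to $k$, and let $A_k\in\mathbb R^{p\times N_k}$ collect the corresponding coefficients. For a permutation matrix $\Pi$ that groups the tokens by label,

$$Z=X+\Delta,\qquad X=[U_1A_1,\dots,U_KA_K]\,\Pi,\qquad \Delta=[\delta_1,\dots,\delta_N].\tag{3}$$

**Assumption 1.** The matrix $U$ is orthogonal, so that $Kp=d$, and $d\ge2N$.

**Projection operator.** For a matrix partitioned into column blocks $M_k\in\mathbb R^{d\times N_k}$, Pai et al. define $\mathcal P([M_1,\dots,M_K])=[\mathcal P_1M_1,\dots,\mathcal P_KM_K]$, where

$$\mathcal P_k=\sum_{j\ne k}U_j\Big(I-A_j(\lambda I+A_j^\top A_j)^{-1}A_j^\top\Big)U_j^\top.\tag{4}$$

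As $\lambda\to0$, the middle factor tends to the orthogonal projector onto $\operatorname{im}(A_j)^\perp$.

**Main result.**

**Theorem 2.** *There is a universal constant $C$ with the following property. Suppose Assumption 1 holds, $\sigma\le1$, and $\beta\sigma\le1$. With probability at least $1-2e^{-d/2}-3Ke^{-N/(200K)}$,*

$$\left\|Z^+-\left[\Big(\Delta-\eta\,\mathcal P(\beta\Delta\Pi^\top)\Pi\Big)+\frac{1+\beta^{-1}-\eta}{1+\beta^{-1}}X\right]\right\|\le C\eta\Big(\sigma+\sqrt{N/d}\Big).\tag{5}$$

**Remark 1** (The original statement). The formal theorem of Pai et al. (2024, Appendix A.2) assumes $\sigma\le1$ and $C_1\beta\sigma\le\frac12$. It bounds the left side of (5) by

$$C_5K\eta\Big(\sigma^2\beta^2+\sigma(1+\sqrt{N/d})+\sqrt K\beta\sigma^2(1+\sqrt{N/d})+\sqrt{N/d}\Big)\tag{6}$$

with probability at least $1-KC_2(e^{-C_3d}+e^{-C_4N/K}+N^{-2})$, for some universal constants. Theorem 2 gives this with $(C_1,\dots,C_5)=(\frac12,3,\frac12,\frac1{200},C)$.

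Their standing assumption implies ours. It requires $U$ to be orthogonal and $d\ge2c^2N$, where $c$ is the constant in their high-probability estimate $\|A_k^\top A_k-I\|\le c\sqrt{N/d}$. Any such constant is at least $1$. Indeed, for fixed $K$ and $d/N$, a single column of $A_k^\top A_k-I$ has norm tending to $\sqrt{N/d}$ in probability as $N\to\infty$. We do not need their other conditions.

**Remark 2** (Interpretation). Take $\eta=\lambda=\sigma$. The error in (5) is then $O(\sigma^2+\sigma\sqrt{N/d})$, which is small relative to the noise when $\sigma$ and $N/d$ are small. At the same parameters, (6) is at least $C_5K\sigma$. Section B.3 deduces that the step moves every token close to its subspace.

**Proof of Theorem 2.**

*Block coordinates.* Replace every $d\times N$ matrix $M$ by $U^\top M\Pi^\top$, and every $U_k$ by $U^\top U_k$. This preserves operator norms and commutes with the gradient in (2). We may therefore take $U=I$ and $\Pi=I$, so that $X=\operatorname{diag}(A_1,\dots,A_K)$ with blocks of size $p\times N_k$. Write

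$$\Delta=E+G,\qquad S_0=(\lambda I+XX^\top)^{-1},$$

where $E$ keeps the diagonal blocks of $\Delta$ and $G$ keeps the others.

*The projection term.* By (1),

$$I-A_j(\lambda I+A_j^\top A_j)^{-1}A_j^\top=\lambda(\lambda I+A_jA_j^\top)^{-1}.$$

Thus block $(j,k)$ of $\mathcal P(\beta\Delta)$ is $(\lambda I+A_jA_j^\top)^{-1}\Delta_{jk}$ if $j\ne k$, and zero if $j=k$. In other words, $\mathcal P(\beta\Delta)=S_0G$. The left side of (5) therefore equals

$$\eta\left\|\nabla R^c(Z)-\frac{X}{1+\lambda}-S_0G\right\|.$$

*Conclusion.* On the event of Proposition 4, the hypotheses of Lemma 3 hold with $\rho=\frac43\sqrt{N/d}\le\frac{4}{3\sqrt2}<\frac{19}{20}$. The lemma gives (5). ∎

### B.1 Key Auxiliary Lemma

**Lemma 3.** *In block coordinates, suppose $\sigma\le\min\{1,\lambda\}$ and $\|\Delta\|\le3\sigma$. Suppose all $N$ singular values of $X$ lie in $[1-\rho,1+\rho]$, where $\rho\le19/20$. Then*

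$$\nabla R^c(Z)=\frac{X}{1+\lambda}+S_0G+O(\sigma+\rho).$$

**Proof.** Put $B=X+E$, so that $Z=B+G$. Let $B_k,G_k\in\mathbb R^{p\times N}$ be the $k$th block rows of $B$ and $G$. They are supported on disjoint sets of columns, so $W_kW_k^\top=B_kB_k^\top+G_kG_k^\top$. Since $B$ is block diagonal, (1) and (2) give

$$\nabla R^c(Z)=SB+SG,\qquad S=(\lambda I+BB^\top+H)^{-1},\qquad H=\operatorname{diag}(G_kG_k^\top)_{k\in[K]}.\tag{7}$$

The norm of a block-diagonal matrix is the largest norm of its blocks. Hence $\|E\|\le3\sigma$, $\|G\|\le6\sigma$, and $\|H\|\le\|G\|^2$. Also $X,B=O(1)$. As $\|S\|,\|S_0\|\le1/\lambda$ and $\sigma\le\lambda$, we obtain

$$SE=O(1),\qquad S_0G=O(1),\qquad SH=O(\sigma).\tag{8}$$

*The in-subspace part.* Let $Q=(\lambda I+B^\top B)^{-1}$. The singular values of $B$ are at least $\frac1{20}-3\lambda$. So either $\lambda\ge\frac1{80}$ or all of them are at least $\frac1{80}$. In both cases $Q=O(1)$. They also lie within $\rho+3\sigma$ of $1$, whence

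$$Q-\frac{I}{1+\lambda}=\frac{Q(I-B^\top B)}{1+\lambda}=O(\sigma+\rho).$$

Now multiply $S^{-1}B=BQ^{-1}+HB$ by $S$ on the left and by $Q$ on the right. This gives the first identity,

$$SB=BQ-(SH)BQ.\tag{9}$$

By (8), $SB=XQ+O(\sigma)=X/(1+\lambda)+O(\sigma+\rho)$. In particular, $SB=O(1)$.

*The out-of-subspace part.* We have $S_0-S=S(S^{-1}-S_0^{-1})S_0$ and $S^{-1}-S_0^{-1}=BE^\top+EX^\top+H$. This gives the second identity,

$$S_0G-SG=(SB)\,E^\top(S_0G)+(SE)(X^\top S_0)\,G+(SH)(S_0G).\tag{10}$$

The singular values of $X^\top S_0$ are $s/(\lambda+s^2)\le1/s\le20$, where $s$ ranges over those of $X$. Each product in (10) therefore has one factor that is $O(\sigma)$, namely $E^\top$, $G$, or $SH$, and its other factors are $O(1)$. Thus $SG=S_0G+O(\sigma)$.

Adding the two parts in (7) proves the lemma. ∎

### B.2 Concentration Inequalities

We use the following standard result (Davidson and Szarek, 2001, Theorem II.13; Vershynin, 2012, Corollary 5.35).

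**Gaussian singular value bound.** *Let $M$ be an $m\times n$ matrix of independent standard normal entries, with $m\ge n$. For every $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $M$ lie within $\sqrt n+t$ of $\sqrt m$.*

**Proposition 4.** *Under Assumption 1, with probability at least $1-2e^{-d/2}-3Ke^{-N/(200K)}$, we have $\|\Delta\|\le3\sigma$ and all $N$ singular values of $X$ lie within $\frac43\sqrt{N/d}$ of $1$.*

**Proof.** The Gaussian bound with $t=\sqrt d$ gives $\|\Delta\|\le3\sigma$ except with probability $2e^{-d/2}$.

Put $\mu=N/K$. Since $\mathbb E(3/2)^{N_k}=(1+\frac1{2K})^N\le e^{\mu/2}$, Markov's inequality gives

$$\mathbb P(N_k>3\mu/2)\le e^{\mu/2}(3/2)^{-3\mu/2}\le e^{-\mu/10}.$$

Condition on the labels, and suppose $1\le N_k\le3\mu/2$. Then $N_k\le p$, because $p=d/K\ge2\mu$. Apply the Gaussian bound to $\sqrt p\,A_k$ with $t=\sqrt\mu/10$. Except with probability $2e^{-\mu/200}$, the singular values of $A_k$ differ from $1$ by at most

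$$\Big(\sqrt{3/2}+\tfrac1{10}\Big)\sqrt{\mu/p}\le\tfrac43\sqrt{N/d}.$$

The singular values of $X$ are those of the nonempty blocks $A_k$, so a union bound over $k$ finishes the proof. ∎

### B.3 A Consequence for Individual Tokens

The proof of Theorem 2 is now complete. The following corollary quantifies the informal statement of Pai et al. that compression moves each token toward its subspace.

**Corollary 5.** *In Theorem 2, take $\eta=\lambda$. Outside an additional event of probability at most $2e^{-N/2}$, every column $z_i^+$ of $Z^+$ lies within distance $O(\lambda(\sigma+\sqrt{N/d}))$ of $\operatorname{im}(U_{s_i})$.*

**Proof.** In block coordinates, (5) reads

$$Z^+=\frac{X}{1+\lambda}+E+(I-\lambda S_0)G+O\big(\lambda(\sigma+\sqrt{N/d})\big).$$

Column $i$ of the first two terms lies in $\operatorname{im}(U_{s_i})$. Let $P$ be the orthogonal projector onto $\operatorname{im}(X)$. The matrix $I-\lambda S_0$ is a contraction that vanishes on $\operatorname{im}(X)^\perp$. Since $P$ is block diagonal, $PG$ is the off-diagonal part of $P\Delta$. Therefore

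$$\|(I-\lambda S_0)G\|\le\|PG\|\le2\|P\Delta\|.$$

Condition on the labels and on $X$. As $P$ has rank at most $N$, the norm $\|P\Delta\|$ is stochastically dominated by that of an $N\times N$ matrix with independent $\mathcal N(0,\sigma^2/d)$ entries. The Gaussian bound with $t=\sqrt N$ gives $\|P\Delta\|\le3\sigma\sqrt{N/d}$ except with probability $2e^{-N/2}$. Since $\sigma\le\lambda$, the claim follows. ∎
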